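# The price of misspecified inductive biases in conditional independence testing with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based conditional independence tests can lose Type-I error control when both fitted regressions are wrong. We determine how much power must be given up to restore it in the additive noise model with bounded scalar responses. For noise densities that are smooth and behave like a power at their endpoints, we find the exact local power envelope of tests that tolerate slowly vanishing regression errors. It is also the limit of the envelope for fixed errors as their size decreases. The envelope is the oracle's with finitely many explicit directions of dependence removed, and none is removed if either noise density vanishes at most linearly at an endpoint. We introduce the Annihilating Score Test, which has finite-sample Type-I error control and attains the envelope without knowing the noise laws. Given lower bounds on the noise variances, a variant is valid for every learner and all measurable regression functions, and it has full oracle power for a dense family of noise laws.

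## 1 Introduction

Conditional independence (CI) tests decide which edges enter a causal graph and which features enter a model. When the conditioning variable $Z$ is rich, a common approach is to regress $X$ and $Y$ on $Z$ and look for dependence in what is left. The usual guarantees require the product of the two regression errors to be $o(n^{-1/2})$ [18]. A learner with the wrong inductive bias may not even converge to the right function.

Maia Polo, Sun and Banerjee [13] studied this situation. They showed that the Type-I error of the Generalized Covariance Measure (GCM) test [18] can tend to one. Their bound for REgression with Subsequent Independence Test (RESIT) [16, 24] gives no guarantee when both regressions are misspecified. They also proposed the Rao-Blackwellized Predictor Test (RBPT), which tolerates some misspecification, and they pointed to a trade-off between its robustness and its power. This raises a question about all tests: *how much power must be lost in order to stay valid when both regressions are wrong?*

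We answer it in the model in which [13] analyze RESIT, namely additive noise with bounded variables, taking $X$ and $Y$ scalar. Regression errors of size $\rho$ can create a spurious residual covariance of size $\rho^2$. One might therefore expect all power against $n^{-1/2}$ alternatives to disappear once $\rho\gg n^{-1/4}$. In fact only finitely many directions of dependence are lost, and often none. Our main contributions are:

- We prove an upper bound on the local power of every robust test (Theorem 3.4). The lost directions are the products of the square-integrable Bhattacharyya scores $p^{(j)}/p$ and $q^{(k)}/q$ of the two noise densities.
- We introduce the Annihilating Score Test (AST). It has finite-sample Type-I error control (Theorem 4.1) and attains the bound (Theorem 4.2). No convergence rate is required of either regression.
- We show that lower bounds on the noise variances can replace all assumptions on the learners needed for validity. For indecomposable noise laws this costs no further power (Theorem 4.4).

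## 2 Preliminaries

**Conditional independence testing with additive noise.** Let $X,Y\in[0,1]$ and $Z\in\mathbb R^{d_Z}$. Let $\mathcal P$ be the set of laws under which
$$X=f(Z)+\epsilon,\qquad Y=g(Z)+\eta,\qquad (\epsilon,\eta)\perp\!\!\!\perp Z,\qquad \mathbb E\epsilon=\mathbb E\eta=0 .$$
The functions $f,g$ are only assumed measurable. The null hypothesis $X\perp\!\!\!\perp Y\mid Z$ is equivalent to $\epsilon\perp\!\!\!\perp\eta$, and it defines $\mathcal P_0\subset\mathcal P$. We observe a test set of $n$ i.i.d. points and fix a level $\alpha\in(0,1/2)$.

**Misspecified inductive biases.** Predictors $\hat f,\hat g$ with values in $[0,1]$ are fitted on independent data and treated as fixed functions. They may change with $n$. The misspecification gaps are $\delta_1=f-\hat f$ and $\delta_2=g-\hat g$, and the residuals are
$$U=X-\hat f(Z)=\epsilon+\delta_1(Z),\qquad V=Y-\hat g(Z)=\eta+\delta_2(Z).$$
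Noises, gaps and residuals all lie in $[-1,1]$. Put
$$\Delta(P)=\max_{j=1,2}\mathbb E_P|\delta_j(Z)|,\qquad \mathcal P_0(\rho)=\{P\in\mathcal P_0:\Delta(P)\le\rho\}.$$
A test based on the test set and the predictors is *$\rho$-robust* if it rejects with probability at most $\alpha$ under every $P\in\mathcal P_0(\rho)$.

**Notation.** Fix $P_0\in\mathcal P_0$ with nondegenerate noise laws $p$ and $q$. We use the same letters for their densities when these exist. We write $L^2_0(p)$ for the mean-zero functions in $L^2(p)$, and $(a\otimes b)(x,y)=a(x)b(y)$. Unmarked norms and inner products are those of $L^2(p\otimes q)$. For a law $\mu$ on $[-1,1]$, let $M_\mu(s)=\int e^{sx}\,d\mu(x)$ for $s\in\mathbb C$. The Wasserstein distance $d_W$ uses the $\ell_1$ cost. Finally, $\tau_\alpha=\Phi^{-1}(1-\alpha)$ and
$$\pi_\alpha(t)=1-\Phi(\tau_\alpha-t).$$

**Local alternatives.** The directions of dependence form the Hilbert space $\mathcal H=L_0^2(p)\otimes L_0^2(q)$. For bounded $h\in\mathcal H$ and large $n$, obtain $P_{n,h}$ from $P_0$ by giving $(\epsilon,\eta)$ the density $1+h/\sqrt n$ with respect to $p\otimes q$. This leaves the laws of $(X,Z)$ and $(Y,Z)$ unchanged. An oracle that knows $f,g,p,q,h$ has limiting power $\pi_\alpha(\|h\|)$, by the Neyman–Pearson lemma.

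**Related work.** Without assumptions, a uniformly valid CI test has no power [18], and a pointwise valid test cannot be consistent against all alternatives [19]. Doubly robust inference [5, 21] allows one of the two regressions to be inconsistent. Tang, Ma and Li [20] study efficient testing under Gaussian additive noise, with rate conditions on the regressions.

Our null hypothesis is structure-agnostic in the sense of [1]. The closest results are those of Mackey, Syrgkanis and Zadik [12] and Jin, Mackey and Syrgkanis [10] for partially linear models. Under independent treatment noise with a nonzero cumulant of order $r+1$, [10] obtain an estimation error $O(\rho^r+n^{-1/2})$. They also prove that Gaussian noise rules out such improvements. For fixed $r$, root-$n$ accuracy then needs polynomially small regression errors. We allow errors that do not vanish, and we identify the optimal constant as well as the rate.

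Several ingredients are classical. Moment functions that eliminate an arbitrary nuisance from a known conditional likelihood underlie functional differencing [3]. Projection off the Bhattacharyya basis appears in [4, 23]. Our annihilators are mean-periodic functions [17]. Hiding a latent variable in a fine partition of $Z$ follows [11, 18], and maximizing over a confidence set for a nuisance follows [2].

## 3 Power of conditional independence tests under misspecified inductive biases

A small shift $u$ changes a smooth density $p$ by $-up'+u^2p''/2-\cdots$. Dependent gaps $(\delta_1(Z),\delta_2(Z))$ should therefore be able to imitate the directions $(p^{(j)}/p)\otimes(q^{(k)}/q)$. The following definition expresses this without assuming smoothness.

**Definition 3.1.** For $d\in L^2(p)$, let $Q_d(s)=M_p(s)^{-1}\int d(x)e^{sx}\,dp(x)$, a meromorphic function. Define
$$\mathcal D_p=\{d\in L_0^2(p): Q_d\text{ is entire}\}.$$
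This is a closed subspace by Lemma B.2. Let $\Pi$ be the orthogonal projection of $L^2(p\otimes q)$ onto $\mathcal H\ominus(\mathcal D_p\otimes\mathcal D_q)$.

Let $[x_-,x_+]$ be the smallest interval that carries $p$.

**Assumption 3.2 (Regular noise).** The law $p$ has a density
$$p(x)=(x-x_-)^{\nu_--1}(x_+-x)^{\nu_+-1}w(x)\quad\text{on }(x_-,x_+),$$
where $\nu_\pm>0$ and $w$ is positive and infinitely differentiable on $[x_-,x_+]$. We set $\nu=\min(\nu_-,\nu_+)$ and $J(p)=\#\{j\in\mathbb Z: 1\le j<\nu/2\}$.

**Proposition 3.3.**

(i) Suppose that, for some $c,\nu',\nu>0$ and all small $t$, the law $p$ gives mass at least $ct^{\nu'}$ to the $t$-neighborhood of each endpoint, and mass at least $ct^{\nu}$ to that of one endpoint. Then $\dim\mathcal D_p<\nu/2$. In particular, $\mathcal D_p=\{0\}$ if $\nu\le2$.

(ii) Under Assumption 3.2, the functions $p^{(j)}/p$, $1\le j\le J(p)$, form a basis of $\mathcal D_p$.

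Part (i) needs no smoothness, or even a density. We now show that every direction in $\mathcal D_p\otimes\mathcal D_q$ is lost.

**Theorem 3.4 (Upper bound on power).** Let $p$ and $q$ satisfy Assumption 3.2, put $J=J(p)$ and $K=J(q)$, and let $Z$ be nonatomic under $P_0$. Suppose that $n^{1/(4\max(J,K,1))}\rho_n\to\infty$ and $\Delta(P_0)\le\rho_n/2$. Then every sequence of $\rho_n$-robust tests $\varphi_n$ satisfies, for every bounded $h\in\mathcal H$,
$$\limsup_{n\to\infty}\mathbb E_{P_{n,h}}\varphi_n\le\pi_\alpha(\|\Pi h\|).$$

The theorem covers constant $\rho_n$. It applies even when the predictors happen to be exact, so the loss comes from the requirement of robustness. When $J=K=1$, it takes effect as soon as $\rho_n\gg n^{-1/4}$, which is where the usual product-rate condition fails.

Simply adding small gaps to $P_0$ does not prove the theorem, because it pushes residuals outside the support of the noise. We instead split $p$, up to a negligible error, into a narrower noise law and a small uniform variable, and we hide the uniform variable in $Z$.

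## 4 An optimal robust conditional independence test

The RBPT integrates a predictor over an estimated law of $X$ given $Z$, and errors in that estimate can invalidate it. We use functions whose conditional expectation is zero whatever the regression function is. If $M_p(s)=0$, then
$$\mathbb E[e^{sU}\mid Z]=e^{s\delta_1(Z)}M_p(s)=0$$
for every gap $\delta_1$. We call such functions *annihilators*.

The zeros of $M_p$ are unknown. However, the moment generating function of $U$ is $M_p$ times that of $\delta_1(Z)$, and a small gap contributes no zeros near the origin. So misspecification does not move the zeros in a large disc, and they can be estimated from the residuals.

Contour integrals handle multiple or clustered zeros. For a law $\mu$, a real polynomial $A$, and a radius $R'>0$ such that $M_\mu$ has no zero on $|s|=R'$, define the real function
$$a_{\mu,A,R'}(x)=\frac1{2\pi i}\oint_{|s|=R'}e^{sx}\frac{A(s)}{M_\mu(s)}\,ds. \tag{1}$$
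Let $\mathcal A_R(\mu)$ consist of these functions with $R'\le R$ and $|A|\le|M_\mu|$ on $|s|=R'$. Let $\mathcal B(\mu)$ consist of the 1-Lipschitz functions on $[-1,1]$ with $\mu$-mean zero.

The user supplies a score $\psi_0$, for example the GCM score $\psi_0(u,v)=uv$. The AST replaces it by its best approximation built from annihilators.

> **Algorithm 1: The Annihilating Score Test**
>
> **Input:** residuals $(U_i,V_i)_{i\le n}$, a tolerance $\rho\ge0$, a Lipschitz function $\psi_0$ on $[-1,1]^2$, and tuning parameters $n_1,\beta,R,L$.
>
> 1. If any of $1\le n_1<n$, $\ 0<\beta<\alpha/3$, $\ R\ge 1$, $\ L\ge1$, $\ \rho Re^R\le1/2$ fails, do not reject.
> 2. Let $\hat p,\hat q$ be the empirical laws of $(U_i)_{i\le n_1}$ and $(V_i)_{i\le n_1}$. Let $\|\cdot\|_*$ be the norm of $L^2(\hat p\otimes\hat q)$.
> 3. Let $\Psi$ be $L$ times the convex hull of
> $$\{a\otimes b:a\in\mathcal A_R(\hat p),\,b\in\mathcal B(\hat q)\}\cup\{b\otimes a:b\in\mathcal B(\hat p),\,a\in\mathcal A_R(\hat q)\}.$$
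> As a measurable function of $(\hat p,\hat q)$, choose $\hat\psi\in\Psi$ that minimizes $\|\psi_0-\psi\|_*^2$ to within $1/n$.
> 4. Set $n_2=n-n_1$ and
> $$r=\sqrt{2\log(4/\beta)/n_1},\qquad B=4LR^3e^{2R},\qquad \bar\sigma^2=\|\hat\psi\|_*^2+4B^2(r+\rho).$$
> 5. Reject if
> $$\frac1{\sqrt{n_2}}\sum_{i>n_1}\hat\psi(U_i,V_i)>\bar\sigma\,\tau_{\alpha-3\beta}+\sqrt{n_2}\,Br(r+\rho)+\frac{2B}{\beta\sqrt{n_2}}.$$

**Theorem 4.1 (Type-I error).** For every $n$, every $\psi_0$, all tuning parameters that pass Step 1, and every $P\in\mathcal P_0(\rho)$, the AST rejects with probability at most $\alpha-\beta$. In particular, the AST is always $\rho$-robust.

The bias allowance is proportional to $r(r+\rho)$ and has no $\rho^2$ term. Misspecification enters it only through a product with the sampling error $r$.

From now on we use the tuning
$$\kappa=\rho+n^{-1/4},\qquad n_1=\lceil\kappa n\rceil,\qquad\beta=\alpha\kappa/4,\qquad R=L=\max\{1,\tfrac1{20}\log(1/\kappa)\}. \tag{2}$$

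**Theorem 4.2 (Power).** Let $p,q$ be any nondegenerate noise laws, let $h\in\mathcal H$ be bounded, and suppose $\Pi\psi_0\ne0$. For every $\gamma>0$ there are $\rho_0>0$ and $n_0$ such that
$$\left|\mathbb E_{P_{n,h}}\varphi^{\rm AST}-\pi_\alpha\!\left(\frac{\langle\Pi\psi_0,h\rangle}{\|\Pi\psi_0\|}\right)\right|\le\gamma \tag{3}$$
whenever $n\ge n_0$ and $\Delta(P_0)\le\rho\le\rho_0$. The constants $\rho_0,n_0$ do not depend on $f$, $g$, the predictors, $d_Z$, or the law of $Z$.

Since $\rho_0$ does not shrink with $n$, both learners may converge to wrong limits. If $h$ is a positive multiple of the projection of $\psi_0$ onto $\mathcal H$, the argument of $\pi_\alpha$ in (3) equals $\|\Pi h\|$. Combining Theorems 3.4, 4.1 and 4.2 gives the main result.

**Corollary 4.3 (Power envelope).** Assume the conditions of Theorem 3.4 with $\rho_n\to0$, however slowly, and let $h\in\mathcal H$ be Lipschitz. The largest limiting power of $\rho_n$-robust tests against $P_{n,h}$ is exactly
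$$\pi_\alpha\Big(\operatorname{dist}\Big(h,\ \operatorname{span}\Big\{\tfrac{p^{(j)}}p\otimes\tfrac{q^{(k)}}q:1\le j\le J,\ 1\le k\le K\Big\}\Big)\Big).$$

When the distance is zero, the test that rejects with probability $\alpha$ attains this value. If $\mathcal D_p=\{0\}$, then $\Pi h=h$, and the AST attains the oracle power with no regularity condition on $q$.

**Running the AST with no bound on the regression errors.** Suppose we know only that $\operatorname{Var}\epsilon\ge v_1>0$ and $\operatorname{Var}\eta\ge v_2>0$. The residuals can then certify a tolerance. Take $m$ further observations, let $\tilde p$ be the empirical law of their $U$-residuals, and put $\beta_0=\alpha n^{-1/4}/4$. Define
$$\hat\rho_1=\sup\Big\{\int|u|\,d\mu(u):\ d_W(p^\circ*\mu,\tilde p)\le\sqrt{2\log(4/\beta_0)/m}\Big\}.$$
The supremum is over laws $p^\circ,\mu$ on $[-1,1]$ with $p^\circ$ centered and $\operatorname{Var}p^\circ\ge v_1$, and $\sup\emptyset=0$. Define $\hat\rho_2$ likewise. The *certified AST* runs Algorithm 1 with $\rho=\max(\hat\rho_1,\hat\rho_2)$ and tuning (2).

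Let $\rho_1^*$ be the same supremum under the constraint $p^\circ*\mu=p$, and define $\rho_2^*$ likewise from $q$.

**Theorem 4.4 (Arbitrary learners).**

(i) The certified AST has level $\alpha$ for all $n$ and $m$, all predictors, and every $P\in\mathcal P_0$ that satisfies the two variance bounds.

(ii) In the setting of Theorem 4.2, suppose that $p,q$ satisfy the variance bounds, that $\Delta(P_0)\to0$, and that $m/\log n\to\infty$. If $\max(\rho_1^*,\rho_2^*)<\rho_0$, then the certified AST satisfies (3) with $\gamma+o(1)$ in place of $\gamma$.

We always have $\rho_1^*\le(\operatorname{Var}p-v_1)^{1/2}$, so (ii) applies to any noise laws when the variance bounds are tight enough. A law is *indecomposable* if it is not a convolution of two nondegenerate laws. If $p$ and $q$ are indecomposable, then $\rho_1^*=\rho_2^*=0$ however loose the bounds are, and the power converges to the value in (3). We may take $m=o(n)$.

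## 5 Examples

Consider the direction targeted by the GCM, $h(x,y)=cxy$ with $c>0$. The efficiency of the best robust test relative to the oracle is
$$\frac{\|\Pi h\|^2}{\|h\|^2}=1-b_pb_q,\qquad b_p=\frac{\|\operatorname{proj}_{\mathcal D_p}x\|_{L^2(p)}^2}{\operatorname{Var}p}.$$
Under Assumption 3.2, the numerator of $b_p$ is the Bhattacharyya variance bound of order $J(p)$ for a location parameter. When $J(p)=1$, it is the reciprocal of the Fisher information $I$. The table takes $p=q$. Efficiency does not depend on scale, so the densities are written on $[-1,1]$.

| Noise law | Lost directions | Efficiency |
|---|---|---|
| Uniform, triangular, Epanechnikov, normal truncated to a bounded interval | $0$ | $1$ |
| $\propto(1-x^2)^2$, with variance $1/7$ and $I=10$ | $1$ | $51/100$ |
| $\propto(1-x^2)^3$, with variance $1/9$ and $I=21/2$ | $1$ | $13/49$ |
| Gaussian, with fixed $\rho$ (unbounded; Appendix A.2) | all | $0$ |

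The first row follows from Proposition 3.3(i). The single score $\psi_0(u,v)=uv$ attains the first three rows.

Laws that satisfy Assumption 3.2 with $\nu_-+\nu_+<2$, such as the arcsine law, are indecomposable (Appendix A.1) and have $J=0$. They are dense in total variation among the densities on an interval. When both noises are of this kind, the certified AST has the oracle's power with any consistent learners, and it remains valid with any learners at all.

## 6 Conclusion

In the bounded additive noise model with regular noise, tolerating small errors in both regressions costs exactly $JK$ directions of dependence. The AST pays this price and no more, with finite-sample Type-I error control.

**Limitations and future work.** The results rely on the noise being independent of $Z$, and some tail restriction is necessary (Appendix A.2). The power limits are not uniform over noise laws. The constants in Algorithm 1 were chosen to keep the proofs short and are too conservative for practical sample sizes. We report no experiments. We do not determine the envelope at a fixed $\rho$ before taking $\rho\to0$, or for irregular noise with $\mathcal D_p\otimes\mathcal D_q\neq\{0\}$.

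## A Extra content

### A.1 Indecomposable noise laws

The following endpoint argument is of a classical type; see [15] for background. Let $p$ satisfy Assumption 3.2, rescaled to $[0,1]$, and suppose $p=p_1*p_2$ with both factors nondegenerate. After translation, their supports have convex hulls $[0,u]$ and $[0,1-u]$ for some $0<u<1$. For small $t$,
$$\begin{aligned}p[0,t]\;p[1-t,1]&\le p_1[0,t]\;p_2[0,t]\;p_1[u-t,u]\;p_2[1-u-t,1-u]\\&\le p[u-t,u+t]\;p[1-u-t,1-u+t]=O(t^2).\end{aligned}$$
The left side has exact order $t^{\nu_-+\nu_+}$. Hence $p$ is indecomposable when $\nu_-+\nu_+<2$.

### A.2 Gaussian noise

Drop the requirement that $X,Y$ be bounded, take $p=q=N(0,1)$, and fix $\rho>0$. Suppose that $Z$ is nonatomic and $\Delta(P_0)\le\rho/2$. Then every $\rho$-robust test has limiting power at most $\alpha$ against every $P_{n,h}$.

To see this, fix $0<t<\min(1,\rho^2/4)$ and a bounded $h'\in\mathcal H$. Let $\epsilon^\circ,\eta^\circ\sim N(0,1-t)$, and let $(W_1,W_2)/\sqrt t$ have density $1+h'/\sqrt n$ with respect to $p\otimes q$, all three independent. Then $(\epsilon^\circ+W_1,\eta^\circ+W_2)$ has density $1+\mathsf T h'/\sqrt n$. Here $\mathsf T$ is the Mehler operator [9], which multiplies the Hermite product of degree $(j,k)$ by $t^{(j+k)/2}$. The functions $\mathsf Th'$ are therefore dense in $\mathcal H$. The proof of Lemma B.3 applies unchanged and bounds the limiting power by $\inf_{h'}\pi_\alpha(\|h-\mathsf Th'\|)=\alpha$. This is a local-power counterpart of the Gaussian barrier in [10].

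## B Technical proofs

### B.1 The lost directions

For $\operatorname{Re}s\ge0$ and $t\geq 0$, let
$$F_\pm(s)=\mathbb E\,e^{-s|\epsilon-x_\pm|},\qquad \omega(t)=-\log F_+(t)-\log F_-(t).$$

**Lemma B.1.** If $\|d\|_{L^2(p)}\le1$ and $Q_d$ is entire, then $\log|Q_d(s)|\le20\,\omega(4|s|)$. In particular, $|Q_d(s)|\le Ce^{|s|}$ for a constant $C$ that depends only on $p$.

*Proof.* On $\operatorname{Re}s\ge0$ we have $|F_\pm|\le1$ and
$$Q_d(\pm s)F_\pm(s)=\mathbb E\big[d(\epsilon)e^{-s|\epsilon-x_\pm|}\big]. \tag{4}$$
The right side has modulus at most one. Hence $\log^+|Q_d(\pm s)|\le\ell_\pm(s)$, where $\ell_\pm=-\log|F_\pm|\ge0$.

The log-modulus of a bounded holomorphic function on a half-plane is at most the Poisson integral of its boundary values [7, Chapter II]. For $0\le x\le T$, this gives
$$\ell_\pm(2T)\ge\frac1\pi\int\frac{(2T-x)\,\ell_\pm(x+iy)}{(2T-x)^2+y^2}\,dy\ge\frac1{5\pi T}\int_{-T}^T\ell_\pm(x+iy)\,dy.$$
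Integrate over $x\in[0,T]$ and add the two signs. The integral of $\log^+|Q_d|$ over the square $[-T,T]^2$ is then at most $5\pi T^2\omega(2T)$.

For $s\ne0$, take $T=2|s|$. The disc of radius $T/2$ around $s$ lies in the square, so the sub-mean-value inequality for $\log|Q_d|$ gives the first claim. The case $s=0$ is immediate.

For every $u>0$ we have $F_\pm(t)\ge e^{-tu}\,\mathbb P(|\epsilon-x_\pm|\le u)$, and this probability is positive. Thus $\omega(t)=o(t)$, which gives the second claim. ∎

**Proof of Proposition 3.3.** (i) Let $d\in\mathcal D_p$. Taking $u=1/t$ in the last inequality gives $\omega(t)=O(\log t)$. By Lemma B.1 and Liouville's theorem, $Q_d$ is a polynomial.

Suppose the endpoint with exponent $\nu$ is $x_+$; the other case is symmetric. Then $F_+(t)\ge c't^{-\nu}$ for large $t$. By (4) and Cauchy–Schwarz,
$$|Q_d(t)|^2\le\frac{\mathbb E[d(\epsilon)^2e^{-t|\epsilon-x_+|}]}{F_+(t)}.$$
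If $p$ has no atom at $x_+$, the numerator tends to zero. If it has one, the ratio stays bounded. In both cases $Q_d(t)=o(t^{\nu/2})$, so $\deg Q_d<\nu/2$. The map $d\mapsto Q_d$ is linear and injective, and $Q_d(0)=0$. The dimension bound follows.

(ii) For $1\le j<\nu/2$, the function $p^{(j)}/p$ is $O(|x-x_\pm|^{-j})$ near the endpoints, so it lies in $L^2(p)$. The derivatives of $p$ of order less than $j$ vanish at the endpoints, so integration by parts gives $Q_{p^{(j)}/p}(s)=(-s)^j$. These are $J(p)$ linearly independent elements of $\mathcal D_p$. By (i), they span it. ∎

**Lemma B.2.** Let $\mathcal S_p$ be the closed span in $L^2(p)$ of all the functions $a_{p,A,R'}$ in (1). Then $L^2(p)=\mathbb R1\oplus\mathcal D_p\oplus\mathcal S_p$, and the sum is orthogonal.

*Proof.* By Fubini's theorem,
$$\int a_{p,A,R'}\,d\;dp=\frac1{2\pi i}\oint_{|s|=R'} A(s)Q_d(s)\,ds.$$
This vanishes if $Q_d$ is entire.

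Suppose instead that $Q_d$ has a pole $s_0$. Choose a circle that encloses $s_0$ and avoids the zeros of $M_p$. Choose a complex polynomial $A$ such that $AQ_d$ has a simple pole at $s_0$ and no other pole inside the circle. The integral is then nonzero. Write $A=A_1+iA_2$ with real polynomials $A_1,A_2$. One of these also gives a nonzero integral.

Hence $\mathcal S_p^\perp=\{d:Q_d\text{ is entire}\}=\mathbb R1\oplus\mathcal D_p$. ∎

### B.2 The upper bound on power

**Lemma B.3.** Let $Z$ be nonatomic and $\Delta(P_0)\le\rho_n/2$. Suppose that for each large $n$ there are independent $\epsilon^\circ$, $\eta^\circ$ and $(W_1,W_2)$ such that:

- $(\epsilon^\circ+W_1,\eta^\circ+W_2)$ has density $1+d_n/\sqrt n$ with respect to $p\otimes q$, where $\|d_n-d\|\to0$;
- $\mathbb E|W_1+\mathbb E\epsilon^\circ|<\rho_n/2$ and $\mathbb E|W_2+\mathbb E\eta^\circ|<\rho_n/2$.

Then all $\rho_n$-robust tests satisfy $\limsup_n\mathbb E_{P_{n,h}}\varphi_n\le\pi_\alpha(\|h-d\|)$.

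*Proof.* Obtain $\tilde P_n$ from $P_0$ by giving the noise the density $1+d_n/\sqrt n$. Fix $n$. Partition the range of $Z$ into $k$ cells of equal probability, and attach an independent copy of $(W_1,W_2)$ to each cell. Conditionally on these copies, set
$$X=f(Z)+W_1^{\operatorname{cell}(Z)}+\epsilon^\circ,\qquad Y=g(Z)+W_2^{\operatorname{cell}(Z)}+\eta^\circ .$$
Almost surely this law lies in $\mathcal P_0$. Its responses stay in $[0,1]$ because $\epsilon^\circ+W_1$ and $\eta^\circ+W_2$ lie in the supports of $p$ and $q$. Its first gap is $\delta_1+W_1^{\rm cell}+\mathbb E\epsilon^\circ$, and similarly for the second. By the law of large numbers over cells, it lies in $\mathcal P_0(\rho_n)$ with probability tending to one as $k\to\infty$.

The $n$ observations fall in distinct cells with probability at least $1-n^2/k$. After averaging over the copies, their law is therefore within total variation $n^2/k$ of $\tilde P_n^{\otimes n}$. Letting $k\to\infty$ gives $\mathbb E_{\tilde P_n}\varphi_n\le\alpha$.

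Next,
$$\sqrt n\Big(\sqrt{1+d_n/\sqrt n}-1\Big)=\frac{d_n}{1+\sqrt{1+d_n/\sqrt n}}\longrightarrow \frac d2\quad\text{in }L^2 .$$
Differentiability in quadratic mean [22, Lemma 3.10.11] gives
$$\log\frac{d\tilde P_n^{\otimes n}}{dP_0^{\otimes n}}=\frac1{\sqrt n}\sum_{i\le n}d(\epsilon_i,\eta_i)-\frac{\|d\|^2}2+o_{P_0}(1).$$
The same expansion holds for $P_{n,h}$ with $h$ in place of $d$. By Le Cam's third lemma, the log-likelihood ratio of $P_{n,h}^{\otimes n}$ to $\tilde P_n^{\otimes n}$ is asymptotically normal with variance $\|h-d\|^2$. Its limiting mean is $\|h-d\|^2/2$ under the first law and the negative of this under the second. The Neyman–Pearson lemma completes the proof. ∎

The next lemma supplies the splitting of the noise.

**Lemma B.4.** Let $p$ satisfy Assumption 3.2 with $J=J(p)\ge1$. For every small $\lambda>0$ there is a random variable $\epsilon^\circ$ with the following properties. For $i=0,\dots,J$, let $p_i$ be the density of $\epsilon^\circ$ plus an independent uniform variable on $[i\lambda,(i+1)\lambda]$. Each $p_i$ vanishes outside $[x_-,x_+]$. As $\lambda\to0$,
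$$\frac1{J+1}\sum_{i=0}^J\frac{p_i}p=1+O(\lambda^\nu)\quad\text{uniformly on }(x_-,x_+), \tag{5}$$
and, for $1\le j\le J$,
$$\lambda^{-j}\sum_{i=0}^j(-1)^i\binom ji\frac{p_i}p\longrightarrow\frac{p^{(j)}}p\quad\text{in }L^2(p). \tag{6}$$

*Proof.* Extend $p$ by zero to $\mathbb R$. Since $\nu>2J\ge J+1$, we have $p\in C^J(\mathbb R)$, and $p^{(J)}$ is absolutely continuous. Put $\Lambda=(J+1)\lambda$ and
$$S(x)=\Lambda\sum_{i\ge0}p(x-i\Lambda),\qquad T(x)=\Lambda\sum_{i\ge1}p(x+i\Lambda),\qquad N=S+T,\qquad G=\frac SN.$$
The function $N$ is $\Lambda$-periodic, with Fourier coefficients $M_p(-2\pi ik/\Lambda)$, $k\in\mathbb Z$. The standard estimate for Fourier integrals with algebraic endpoint behavior [6, §2.8] gives $|M_p(it)|\le C|t|^{-\nu}$. Since $\nu>2$, summing the series and its derivative shows that, uniformly,
$$N=1+O(\lambda^\nu),\qquad N'=O(\lambda^{\nu-1}). \tag{7}$$

*Step 1: $G$ is a distribution function.* It equals $0$ for $x\le x_-$ and $1$ for $x\ge x_+-\Lambda$. Moreover,
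$$N^2G'=S'N-SN'=-T'N+TN'.$$
Choose $u>0$, not depending on $\lambda$, such that $p'\ge p$ on $(-\infty,x_-+u]$ and $-p'\ge p$ on $[x_+-u,\infty)$.

On the first half-line $S'\ge S$, so $N^2G'\ge S(N-|N'|)\ge0$. On the second $-T'\ge T$, so $N^2G'\ge T(N-|N'|)\ge0$. In between, $S'$ is a Riemann sum for $\int_{-\infty}^xp'=p(x)$. Hence $G'\to p$ uniformly there, and $p$ is bounded away from zero there. So $G'\geq0$ everywhere for small $\lambda$.

Let $\epsilon^\circ$ have distribution function $G$. It lies in $[x_-,x_+-\Lambda]$, which gives the claim about supports.

*Step 2: proof of (5).* Write $\nabla F(x)=F(x)-F(x-\lambda)$. Then $p_i(x)=\nabla G(x-i\lambda)/\lambda$. By periodicity of $N$,
$$\frac1{J+1}\sum_{i=0}^Jp_i(x)=\frac{G(x)-G(x-\Lambda)}\Lambda=\frac{S(x)-S(x-\Lambda)}{\Lambda N(x)}=\frac{p(x)}{N(x)}.$$
Now (7) gives (5).

*Step 3: proof of (6).* The left side of (6) is $\nabla^{j+1}G/(\lambda^{j+1}p)$.

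Let $x$ lie in the left half of $(x_-,x_+)$, and write $G=S+S(1/N-1)$. For $y\le x$ we have $S(y)\le C\sup_{t\le x}p(t)\le C'p(x)$. By (7), the second summand therefore contributes $O(\lambda^{\nu-j-1})=o(1)$ to (6), uniformly in $x$.

For the first summand, use
$$\nabla^{j+1}p(x)=\lambda^{j+1}\int p^{(j+1)}(x-y)\,\chi_\lambda(y)\,dy,$$
where $\chi_\lambda$ is the density of a sum of $j+1$ independent uniforms on $[0,\lambda]$. It is supported in $[0,\Lambda]$. Summing over translates gives
$$\lambda^{-j-1}\nabla^{j+1}S(x)=\int_0^\infty p^{(j+1)}(x-y)\,\Omega(y/\Lambda)\,dy.$$
Here $\Omega$ is the 1-periodic extension of $t\mapsto\Lambda\chi_\lambda(\Lambda t)$ from $[0,1)$. It is bounded, has mean one, and does not depend on $\lambda$.

By the Riemann–Lebesgue lemma for periodic weights, the integral converges to $p^{(j)}(x)$. Its modulus is at most
$$C\int_{x_-}^x|p^{(j+1)}|\le C'(x-x_-)^{-j}p(x).$$
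Since $2j<\nu$, the function $(x-x_-)^{-j}$ lies in $L^2(p)$. Dominated convergence gives (6) on the left half.

On the right half, write $G=1-T-T(1/N-1)$. For $y\ge x-\Lambda$ we have $T(y)\le C\sup_{t\ge x}p(t)\le C'p(x)$, so the last summand is negligible as before. Also,
$$-\lambda^{-j-1}\nabla^{j+1}T(x)=-\int_{-\infty}^0p^{(j+1)}(x-y)\,\Omega(y/\Lambda)\,dy.$$
This converges to $p^{(j)}(x)$ and is bounded by $C(x_+-x)^{-j}p(x)$. Dominated convergence applies again. ∎

**Proof of Theorem 3.4.** If $JK=0$, then $\Pi h=h$, and the claim is the Neyman–Pearson bound against $P_0$. Otherwise, Proposition 3.3 lets us write
$$d:=h-\Pi h=\sum_{j=1}^J\sum_{k=1}^Kc_{jk}\,\frac{p^{(j)}}p\otimes\frac{q^{(k)}}q.$$
Since $\nu>2J$, we can pick $\theta\in(\frac1{2\nu},\frac1{4J})$. Set $\lambda=\min\{n^{-\theta},\rho_n/(2J+2)\}$. Then
$$\lambda^\nu=o(n^{-1/2}),\qquad\lambda^{-J}=o(n^{1/4}). \tag{8}$$
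Choose $\tilde\lambda$ for $q$ in the same way. Take independent $\epsilon^\circ,\eta^\circ$ from Lemma B.4.

Let $(I,I')$ take the value $(i,i')\in\{0,\dots,J\}\times\{0,\dots,K\}$ with probability
$$\frac1{(J+1)(K+1)}+\frac{(-1)^{i+i'}}{\sqrt n}\sum_{j,k}c_{jk}\,\lambda^{-j}\tilde\lambda^{-k}\binom ji\binom k{i'}.$$
By (8), these numbers are positive for large $n$. The perturbation sums to zero over either index, so this is a probability law with uniform marginals. Given $(I,I')$, draw $(W_1,W_2)$ uniformly from $[I\lambda,(I+1)\lambda]\times[I'\tilde\lambda,(I'+1)\tilde\lambda]$, independently of $(\epsilon^\circ,\eta^\circ)$.

By (5), (6) and (8), the pair $(\epsilon^\circ+W_1,\eta^\circ+W_2)$ has density $1+d_n/\sqrt n$ with $\|d_n-d\|\to0$.

The variable $W_1$ is uniform on $[0,\Lambda]$ and $p$ is centered, so (5) gives $\mathbb E\epsilon^\circ=-\Lambda/2+O(\lambda^\nu)$. Hence $|W_1+\mathbb E\epsilon^\circ|<\Lambda\le\rho_n/2$ for large $n$. The same holds for $W_2$. Lemma B.3 now gives the bound $\pi_\alpha(\|h-d\|)=\pi_\alpha(\|\Pi h\|)$. ∎

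### B.3 AST

We use two published inequalities.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that the Kolmogorov distance between a law and its empirical version from $k$ samples exceeds $t$ with probability at most $2e^{-2kt^2}$. On $[-1,1]$, the distance $d_W$ is at most twice the Kolmogorov distance. Writing $P_U,P_V$ for the laws of the residuals, the event
$$\mathcal E=\{d_W(\hat p,P_U)\le r,\ d_W(\hat q,P_V)\le r\}$$
therefore has probability at least $1-\beta$ under any $P\in\mathcal P$.

Goldstein [8] showed that for i.i.d. centered $\xi_i$ with variance $\sigma^2>0$, the distance $d_W$ between $k^{-1/2}\sum_{i\le k}\xi_i$ and $N(0,\sigma^2)$ is at most $\mathbb E|\xi_1|^3/(\sigma^2\sqrt k)$. If $|\xi_1|\le2B$, this gives
$$d_W\Big(k^{-1/2}\sum_{i\le k}\xi_i,\ N(0,\sigma^2)\Big)\le\frac{2B}{\sqrt k}, \tag{9}$$
which also holds trivially when $\sigma=0$.

**Lemma B.5.** Suppose the tuning passes Step 1. Every $\psi\in\Psi$ is bounded by $B$ and is $B$-Lipschitz on $[-1,1]^2$. If $P\in\mathcal P_0(\rho)$ and $\mathcal E$ holds, then for a fresh observation
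$$|\mathbb E_P\psi(U,V)|\le Br(r+\rho),\qquad\mathbb E_P\psi(U,V)^2\le\|\psi\|_*^2+4B^2(r+\rho).$$

*Proof.* On $[-1,1]$, functions $a\in\mathcal A_R(\hat p)$ satisfy $|a|\le Re^R$ and $|a'|\le R^2e^R$, and functions $b\in\mathcal B(\hat q)$ satisfy $|b|\le2$. This gives the first claim.

Write $M_\epsilon,M_\delta,M_U$ for the moment generating functions of $\epsilon,\delta_1(Z),U$, so that $M_U=M_\epsilon M_\delta$. For $|s|\le R$, the map $x\mapsto e^{sx}$ is $Re^R$-Lipschitz on $[-1,1]$. Hence
$$|M_\delta(s)-1|\le\rho Re^R\le\tfrac12,\qquad|M_U(s)-M_{\hat p}(s)|\le rRe^R.$$

Let $a=a_{\hat p,A,R'}\in\mathcal A_R(\hat p)$ and $\bar a(u)=\mathbb E\,a(\epsilon+u)$. The function $e^{su}A(s)/M_\delta(s)$ is holomorphic on the disc, so its contour integral is zero. Subtracting it gives
$$\bar a(u)=\frac1{2\pi i}\oint e^{su}\frac{AM_\epsilon}{M_{\hat p}}\,ds=\frac1{2\pi i}\oint e^{su}\,\frac A{M_{\hat p}}\cdot\frac{M_U-M_{\hat p}}{M_\delta}\,ds.$$
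Thus $|\bar a|$ and $|\bar a'|$ are at most $2R^3e^{2R}r$ on $[-1,1]$.

Under the null, $\epsilon$ is independent of $(V,Z)$. For $b\in\mathcal B(\hat q)$ we have $|\mathbb Eb(V)|\le r$. Therefore
$$|\mathbb E\,a(U)b(V)|=\Big|\bar a(0)\,\mathbb Eb(V)+\mathbb E\big[\{\bar a(\delta_1(Z))-\bar a(0)\}b(V)\big]\Big|\le2R^3e^{2R}r(r+2\rho).$$
Symmetry and convexity give the bound on the mean.

Finally, $(\epsilon,V)$ has independent coordinates. Its law is within distance $\rho$ of the law of $(U,V)$, and within distance $\rho$ of $P_U\otimes P_V$. So the law of $(U,V)$ is within distance $2(r+\rho)$ of $\hat p\otimes\hat q$. Since $\psi^2$ is $2B^2$-Lipschitz, the second-moment bound follows. ∎

**Proof of Theorem 4.1.** Condition on the first $n_1$ observations, and suppose $\mathcal E$ holds. By Lemma B.5, the statistic has mean at most $\sqrt{n_2}Br(r+\rho)$ and variance $\sigma^2\le\bar\sigma^2$.

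By (9) and Markov's inequality, the centered statistic can be coupled with an $N(0,\sigma^2)$ variable so that they differ by more than $2B/(\beta\sqrt{n_2})$ with probability at most $\beta$. Since $\tau_{\alpha-3\beta}>0$, the normal variable exceeds $\bar\sigma\tau_{\alpha-3\beta}$ with probability at most $\alpha-3\beta$. Adding $\mathbb P(\mathcal E^c)\le\beta$ gives a total of $\alpha-\beta$. ∎

**Proof of Theorem 4.2.** It suffices to prove convergence along an arbitrary sequence of settings with $p,q,h,\psi_0$ fixed, $n\to\infty$ and $\Delta(P_0)\le\rho\to0$.

Along such a sequence $\kappa\to0$ and $n^{-1/2}\le\kappa^2$. From (2),
$$B=O(\kappa^{-1/8}),\qquad r=O\Big(\sqrt{\log(1/\kappa)/(\kappa n)}\Big)=O(\kappa).$$
So Step 1 of the algorithm is eventually passed, $R=L\to\infty$, $n_2/n\to1$, $\beta\to0$, and
$$B^2(r+\rho)\to0,\qquad\sqrt n\,Br(r+\rho)\to0,\qquad\frac B{\beta\sqrt{n_2}}\to0. \tag{10}$$

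The laws $P_U,P_V$ are the same under $P_{n,h}$ and $P_0$, and $\mathbb P(\mathcal E)\to1$. We may therefore fix any sequence of first subsamples in $\mathcal E$ and prove convergence of the conditional power. Along it, $d_W(\hat p,p)$ and $d_W(\hat q,q)$ are at most $r+\rho$. By (10),
$$\sup_{\psi\in\Psi}\Big|\|\psi_0-\psi\|_*^2-\|\psi_0-\psi\|^2\Big|\to0,\qquad\sup_{\psi\in\Psi}\Big|\|\psi\|_*^2-\|\psi\|^2\Big|\to0. \tag{11}$$

Let $\mathcal S$ be the range of $\Pi$. By Lemma B.2, $\mathcal S$ is the closed span of $\mathcal S_p\otimes L^2_0(q)$ and $L^2_0(p)\otimes\mathcal S_q$. Its orthogonal complement $\mathcal S^\perp$ is the closed span of $1\otimes L^2(q)$, $\ L^2(p)\otimes1$ and $\mathcal D_p\otimes\mathcal D_q$.

*Step 1: $\Psi$ approximates every element of $\mathcal S$.* Fix $a=a_{p,A,R'}$ and a Lipschitz $b\in L_0^2(q)$. Since $M_{\hat p}\to M_p$ locally uniformly, the function $a_{\hat p,A,R'}$ is eventually defined, converges uniformly to $a$, and lies in a fixed multiple of $\mathcal A_R(\hat p)$. Likewise, $b-\int b\,d\hat q$ converges uniformly to $b$ and lies in a fixed multiple of $\mathcal B(\hat q)$.

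Now $0\in\Psi$ and $L\to\infty$. So any finite sum of such products $a\otimes b$, and of their mirror images, is a uniform limit of elements of $\Psi$. These sums are dense in $\mathcal S$. With (11) and the choice of $\hat\psi$, we obtain
$$\limsup\|\psi_0-\hat\psi\|\le\|\psi_0-\Pi\psi_0\|. \tag{12}$$
In particular, $\|\hat\psi\|$ is bounded.

*Step 2: $\langle\hat\psi,d\rangle\to0$ for every $d\in\mathcal S^\perp$.* Since $\|\hat\psi\|$ is bounded, it suffices to treat products $d_1\otimes d_2$ of the three spanning types.

Let $a\in\mathcal A_R(\hat p)$ and $d_1\in\mathbb R1\oplus\mathcal D_p$. Since $AQ_{d_1}$ is entire,
$$\int a\,d_1\,dp=\frac1{2\pi i}\oint\frac A{M_{\hat p}}\,Q_{d_1}\,(M_p-M_{\hat p})\,ds=O\big(R^2e^{2R}(r+\rho)\big),$$
by Lemma B.1 and uniformly in $a$. Also $|\int b\,dq|\le r+\rho$ for $b\in\mathcal B(\hat q)$.

For each of the three types, one of these two bounds applies to one factor of $\langle a\otimes b,d_1\otimes d_2\rangle$. The other factor is controlled by $|b|\le2$ or by $|a|\le Re^R$. The mirror products are treated in the same way. Hence $\langle\hat\psi,d_1\otimes d_2\rangle=O(B(r+\rho))\to0$.

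*Step 3: $\hat\psi\to\Pi\psi_0$.* With $d=\psi_0-\Pi\psi_0\in\mathcal S^\perp$,
$$\|\psi_0-\hat\psi\|^2=\|d\|^2+\|\Pi\psi_0-\hat\psi\|^2-2\langle\hat\psi,d\rangle.$$
By (12) and Step 2, $\|\hat\psi-\Pi\psi_0\|\to0$.

*Step 4: the limiting power.* By Lemma B.5 applied to $P_0$, and the Lipschitz bound on $\hat\psi$,
$$\begin{aligned}\sqrt n\,\mathbb E_{P_{n,h}}\hat\psi(U,V)&=\sqrt n\,\mathbb E_{P_0}\hat\psi(U,V)+\mathbb E_{P_0}[\hat\psi(U,V)h(\epsilon,\eta)]\\&=O\big(\sqrt nBr(r+\rho)\big)+\langle\hat\psi,h\rangle+O(B\rho).\end{aligned}$$
This tends to $\langle\Pi\psi_0,h\rangle$. Similarly,
$$\mathbb E_{P_{n,h}}\hat\psi(U,V)^2=\big(1+O(n^{-1/2})\big)\big(\|\hat\psi\|^2+O(B^2\rho)\big)\to\|\Pi\psi_0\|^2.$$
By (9) and (10), the statistic converges in distribution to $N(\langle\Pi\psi_0,h\rangle,\|\Pi\psi_0\|^2)$. By (10) and (11), the threshold converges to $\|\Pi\psi_0\|\tau_\alpha$. This proves (3). ∎

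**Proof of Theorem 4.4.** (i) By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\beta_0$ the true laws of the noises and gaps are feasible in the definitions of $\hat\rho_1$ and $\hat\rho_2$. On this event $\Delta(P)\le\max(\hat\rho_1,\hat\rho_2)$.

The $m$ extra observations are independent of the test set, and (2) gives $\beta\ge\beta_0$. By Theorem 4.1, the conditional rejection probability on this event is at most $\alpha-\beta_0$. The total is at most $\alpha$.

(ii) The coverage statement involves only the marginal laws of $U$ and $V$, so it also holds under $P_{n,h}$. With probability at least $1-\beta_0$, the true pair $(p^\circ,\mu)$ is feasible, and every feasible pair satisfies
$$d_W(p^\circ*\mu,\,p)\le2\sqrt{2\log(4/\beta_0)/m}+\Delta(P_0).$$
The right side tends to zero.

The laws on $[-1,1]$ form a weakly compact set. Convolution, the mean, the variance and the first absolute moment are continuous on it. So every limit point of feasible pairs is feasible for $\rho_1^*$, and $\hat\rho_1\le\rho_1^*+o(1)$ on this event. The same holds for $\hat\rho_2$.

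Hence $\Delta(P_0)\le\max(\hat\rho_1,\hat\rho_2)\le\rho_0$ with probability tending to one. Applying Theorem 4.2 conditionally on the $m$ extra observations completes the proof. ∎
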